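\documentclass[twoside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{hyperref}

\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\roman{subsection}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A short proof of approximate multiplicative controllability between states of the same sign for a semilinear reaction-diffusion equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Dirichlet reaction-diffusion equation with a globally Lipschitz nonlinearity and a locally supported multiplicative control. A theorem of Ouzahra states that a static control steers $y_0\in L^2$ approximately to $e^ay_0$ in small time, provided that $a$ is bounded and vanishes outside the control region. We prove this theorem by one application of the contraction principle, with the steering time treated as a variable. No regularity theory and no approximation of the data are needed. We then extend the result to all square integrable targets $hy_0$ with $h\ge0$ and $h=1$ outside the control region. If the control acts everywhere and $|f(t,y)|\le C|y|$ pointwise, a time-dependent control approaches these targets at a prescribed time.
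\end{abstract}

\noindent{\bf Keywords}: Semilinear heat equation, bilinear control, approximate controllability, contraction principle.

\section{Introduction}

This paper deals with the approximate steering of the system
\begin{equation}\label{Eq}
\left\{
\begin{array}{ll}
y_t=\Delta y+v(x,t){\bf 1}_O\,y+f(t,y) & \mbox{in } \Omega\times(0,T_0),\\
y=0 & \mbox{on } \partial\Omega\times(0,T_0),\\
y(0)=y_0 & \mbox{in } \Omega,
\end{array}
\right.
\end{equation}
by means of the bounded coefficient $v$. Here $T_0>0$, the domain $\Omega\subset\mathbf{R}^d$, $d\ge1$, is bounded and smooth, and the control region $O\subset\Omega$ is open. The state space is $H=L^2(\Omega)$, with norm $\|\cdot\|$. Throughout, $f:[0,T_0]\times H\to H$ is continuous and, for some $L>0$,
\begin{equation}\label{Lip}
\|f(t,u)-f(t,w)\|\le L\|u-w\|,\qquad t\in[0,T_0],\quad u,w\in H.
\end{equation}
This holds in particular when $f$ is Lipschitz in both variables.

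Khapalov \cite{kha03} observed that a static control $v=a(x)/T$, applied during a short time $T$, should multiply the state approximately by $e^a$. His method rests on the identity
\begin{equation}\label{old}
y(T)-e^ay_0=\int_0^Te^{(1-t/T)a}\big(\Delta y(t)+f(t,y(t))\big)\,dt.
\end{equation}
Cannarsa, Floridia and Khapalov \cite{cfk} used it for sign-changing states in one dimension. The theorem for all $y_0\in H$, bounded measurable $a$ and locally supported controls is due to Ouzahra \cite{ouz}. Since \eqref{old} calls for a bound on $\Delta y$, his proof replaces $t\mapsto f(t,y(t))$ by Bernstein polynomials, derives graph norm estimates for smooth data, and then approximates $y_0$ and $a$. Floridia \cite[Theorem 1.4]{flo} bounds $\Delta y$ by an energy estimate, for nonvanishing $C^2$ states and $a\le0$.

The same small-time limit occurs for other equations. Duca, Pozzoli and Urbani \cite[Proposition 2.3]{dpu} treat a heat equation on the torus with a power nonlinearity and regular potentials. They rescale time, smooth the initial state and use Sobolev energy estimates. The shortest direct argument we know is that of Beauchard, Perrin and Pozzoli \cite[Proposition 19]{bpp} for a linear wave equation. It combines density, Duhamel's formula and Gronwall's inequality. It assumes that the limit flow preserves the domain of the generator, which fails here for general $a\in L^\infty(\Omega)$. Finally, when $f=0$ one can invoke the Trotter--Kato approximation theorem, because $T\Delta+a\to a$ on a dense subspace; see \cite[Proposition 19]{bp} for the corresponding tool in Schr\"odinger control. The limit is then supplied by that theorem, and a nonlinear term requires a further estimate.

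Our observation is that these steps can all be omitted. The usual fixed point construction of the solution already contains the theorem, if it is carried out for all $T\in[0,T_0]$ at once. The tools are classical. The weighted norm is Bielecki's \cite{bie}, and contractions are a standard route to continuous dependence on parameters \cite{hen}. Putting the parameter into the function space is also the idea behind Kisy\'nski's proof of the Trotter--Kato theorem \cite{kis}.

Section \ref{main} states the theorem and two consequences. Section \ref{prel} recalls the notion of solution and gives a lemma for the second consequence. Section \ref{proofs} contains the proofs.

\section{Main results}\label{main}

For $y_0\in H$ we write $\Lambda=\{x\in\Omega:\ y_0(x)\ne0\}$. The following is \cite[Theorem II.1]{ouz}, with the control made explicit.

\begin{theorem}\label{thm}
Let $f$ be continuous and satisfy \eqref{Lip}. Suppose that $y_0,y^d\in H$ have the following properties:
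\begin{enumerate}
\item[(i)] $y^d=y_0$ a.e. in $\Omega\setminus O$, and $a:=\ln(y^d/y_0){\bf 1}_{\Lambda\cap O}$ is essentially bounded;
\item[(ii)] a.e. in $O$ one has $y_0y^d\ge0$, and $y_0=0$ if and only if $y^d=0$.
\end{enumerate}
Let $y_T$ be the solution of \eqref{Eq} with the static control $v=a/T$. Then $y_T(T)\to y^d$ in $H$ as $T\to0^+$. In particular, given $\epsilon>0$, for every sufficiently small $T\in(0,T_0)$ there is a static control $v\in L^\infty(\Omega)$ whose solution satisfies
\begin{equation}\label{goal}
\|y(T)-y^d\|<\epsilon.
\end{equation}
\end{theorem}

Truncation removes the bound on the logarithm.

\begin{corollary}\label{cor1}
Let $f$ be continuous and satisfy \eqref{Lip}. Let $y_0,y^d\in H$ with $y^d=hy_0$, where $h\ge0$ is measurable and $h=1$ a.e. in $\Omega\setminus O$. Given $\epsilon>0$, for every sufficiently small $T>0$ there is a static control $v\in L^\infty(\Omega)$ for which \eqref{goal} holds.
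\end{corollary}

With a global control and a pointwise bound on $f$, the time can be prescribed.

\begin{corollary}\label{cor2}
Let $O=\Omega$ and $T\in(0,T_0)$, and let $f,y_0,y^d$ be as in Corollary \ref{cor1}. Suppose that there is $C>0$ such that $|f(t,u)|\le C|u|$ a.e. in $\Omega$, for all $t\in(0,T)$ and $u\in H$. Then for every $\epsilon>0$ there is $v\in L^\infty(\Omega\times(0,T))$ for which \eqref{goal} holds.
\end{corollary}

\begin{remark}
Corollary \ref{cor1} contains \cite[Corollary 1]{ouz}, which requires $O=\Omega$, $y_0\in L^\infty(\Omega)$ and $h\in L^2(\Omega)$. For $f$ satisfying \eqref{Lip}, Corollary \ref{cor2} contains \cite[Corollary 2]{ouz}, where $y^d$ is either nonnegative or in $H^2(\Omega)$ with $\Delta y^d/y^d$ bounded on $\Lambda$. For steering between nonnegative states in a prescribed time, see also \cite[Theorem 1.2]{flo}.
\end{remark}

\begin{example}
Let $E\subset O\cap\Lambda$ be measurable and let $y^d=(1+{\bf 1}_E)y_0$. By Theorem \ref{thm}, the control $T^{-1}(\ln2){\bf 1}_E$ approximately doubles the state on $E$ and preserves it elsewhere when $T$ is small. The control is never mollified, so it vanishes outside $E$, however irregular this set is.
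\end{example}

\noindent{\it Idea of the proof.} In the time variable $s=t/T$, the equation with control $a/T$ reads
\[
z_s=T\Delta z+az+Tf(Ts,z),\qquad 0<s<1.
\]
Its integral form is continuous in $T$ up to $T=0$, where the solution is $e^{sa}y_0$. We solve it in a space of continuous functions of $(T,s)$. Continuity of the solution at the point $(0,1)$ then gives the theorem.

\section{Preliminaries}\label{prel}

\subsection{The heat semigroup and mild solutions}

Let $S(t)$ be the strongly continuous contraction semigroup generated by $A=\Delta$ with domain ${\cal D}(A)=H^2(\Omega)\cap H^1_0(\Omega)$. Thus
\begin{equation}\label{sg}
S(0)=I,\qquad \|S(t)\|\le1,\qquad (t,u)\mapsto S(t)u\ \mbox{ is continuous on }[0,\infty)\times H.
\end{equation}
As in \cite{ouz}, a solution of \eqref{Eq} on $[0,T]$ means a mild solution, that is, a function $y\in C([0,T];H)$ such that
\begin{equation}\label{mild}
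y(t)=S(t)y_0+\int_0^tS(t-\tau)\big[v(\cdot,\tau){\bf 1}_O\,y(\tau)+f(\tau,y(\tau))\big]\,d\tau,\qquad 0\le t\le T.
\end{equation}
For bounded $v$ there is at most one solution, by \eqref{Lip} and Gronwall's inequality. For bounded static $v$ it exists on $[0,T_0]$ \cite[Chapter 6, Theorem 1.2]{paz}.

\subsection{A technical lemma}

This lemma is used only for Corollary \ref{cor2}. It provides equilibria whose potentials are bounded above.

\begin{lemma}\label{lem}
Let $u$ be continuous in $\Omega$, let $h\ge0$ be measurable with $hu\in H$, and let $\delta>0$. There are $\phi\in{\cal D}(A)$ and real measurable functions $k,g$, with $k\ge0$ and $g$ bounded above, such that
\[
\|\phi-hu\|<\delta,\qquad \phi=ku,\qquad \Delta\phi+g\phi=0\ \mbox{ a.e. in }\Omega.
\]
\end{lemma}

\begin{proof}
The positive and negative parts of $hu$ vanish outside the open sets $\{u>0\}$ and $\{u<0\}$, respectively. Approximate them by nonnegative continuous functions with compact support in these sets, and then by step functions on a fine grid. This gives finitely many disjoint open cubes $P_j$ with $\overline{P_j}\subset\Omega$, and constants $c_j$ with $c_ju>0$ on $P_j$, such that $\|\sum_jc_j{\bf 1}_{P_j}-hu\|<\delta$.

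For an integer $m\ge1$, let $\beta(s)=(1-s^{2m})^2$ if $|s|<1$ and $\beta(s)=0$ otherwise. Then $\beta\in H^2(\mathbf{R})$. The quotient $\beta''/\beta$ is bounded below on $(-1,1)$, because it is continuous there and $\beta''(s)\to8m^2>0$ as $|s|\uparrow1$. If $P_j$ has centre $p_j$ and side $2\rho_j$, put
\[
\chi_j(x)=\prod_{i=1}^d\beta\Big(\frac{x_i-p_{j,i}}{\rho_j}\Big),\qquad \phi=\sum_jc_j\chi_j\in{\cal D}(A).
\]
Since $\chi_j\to{\bf 1}_{P_j}$ in $H$ as $m\to\infty$, we can fix $m$ with $\|\phi-hu\|<\delta$. Take $k=\phi/u$ and $g=-\Delta\chi_j/\chi_j$ on $P_j$, and $k=g=0$ elsewhere. On $P_j$, the function $g$ is a sum of $d$ values of $-\rho_j^{-2}\beta''/\beta$, so it is bounded above.
\end{proof}

\section{Proofs of the main results}\label{proofs}

\subsection{Proof of Theorem \ref{thm}}

We have $a{\bf 1}_O=a$ and $y^d=e^ay_0$. Indeed, the second equality defines $a$ on $\Lambda\cap O$, while elsewhere $a=0$ and $y^d=y_0$ by (i) and (ii).

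Put $K=\|a\|_{L^\infty(\Omega)}+LT_0$, and equip the Banach space $Z=C([0,T_0]\times[0,1];H)$ with the equivalent norm $\|z\|_Z=\max_{T,s}e^{-2Ks}\|z(T,s)\|$. For $z\in Z$ define
\[
(\Phi z)(T,s)=S(Ts)y_0+\int_0^sS\big(T(s-r)\big)\big[a\,z(T,r)+Tf\big(Tr,z(T,r)\big)\big]\,dr.
\]
By \eqref{sg}, the integrand is continuous on the compact set $\{0\le T\le T_0,\ 0\le r\le s\le1\}$, hence bounded and uniformly continuous. So $\Phi z\in Z$. For $z,w\in Z$, \eqref{Lip} and \eqref{sg} give
\[
\|(\Phi z-\Phi w)(T,s)\|\le K\int_0^se^{2Kr}\,dr\;\|z-w\|_Z\le\tfrac12e^{2Ks}\|z-w\|_Z.
\]
Thus $\Phi$ is a contraction and has a fixed point $z\in Z$.

For $T>0$, the substitution $t=Ts$, $\tau=Tr$ turns $z=\Phi z$ into \eqref{mild} with $v=a/T$, so $z(T,s)=y_T(Ts)$. For $T=0$, the equation reads $z(0,s)=y_0+\int_0^sa\,z(0,r)\,dr$, so $z(0,s)=e^{sa}y_0$. Since $z$ is continuous,
\[
y_T(T)=z(T,1)\longrightarrow z(0,1)=e^ay_0=y^d\qquad\mbox{as }T\to0^+.
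\]
This proves the theorem.\qed

\begin{remark}
The argument applies word for word to a strongly continuous contraction semigroup on any Banach space, with a bounded linear operator $B$ in place of $a$. For continuous $f$ satisfying \eqref{Lip}, the mild solution of $y'=Ay+T^{-1}By+f(t,y)$, $y(0)=y_0$, therefore satisfies $y(T)\to e^By_0$ as $T\to0^+$.
\end{remark}

\subsection{Proof of Corollary \ref{cor1}}

For $n\ge1$ let $h_n=\min(n,\max(h,1/n))$. Then $h_n\to h$ and $|h_ny_0|\le|y^d|+|y_0|$. By dominated convergence, $\|h_ny_0-y^d\|<\epsilon/2$ for some $n$. Since $|\ln h_n|\le\ln n$ and $h_n=1$ outside $O$, the target $h_ny_0$ satisfies (i) and (ii). Apply Theorem \ref{thm} to this target with precision $\epsilon/2$.\qed

\subsection{Proof of Corollary \ref{cor2}}

Following \cite{ouz}, we absorb $f$ into the control, steer the state close to an equilibrium, and keep it there. Lemma \ref{lem} replaces the conditions imposed on the target in that paper.

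\medskip
\noindent{\bf Step 1.} {\it Reduction to $f=0$.} Let $\varphi$ solve \eqref{Eq} on $[0,T]$ with zero nonlinearity and a bounded control $q$. Put
\[
v=q-\frac{f(t,\varphi)}{\varphi}{\bf 1}_{\{\varphi\ne0\}}.
\]
The pointwise bound on $f$ shows that $v$ is bounded and that $v\varphi+f(t,\varphi)=q\varphi$. Hence $\varphi$ is the solution of \eqref{Eq} with nonlinearity $f$ and control $v$. We may therefore assume $f=0$. Since $\min(h,n)y_0\to y^d$ in $H$, we may also assume that $h$ is bounded.

\medskip
\noindent{\bf Step 2.} {\it Approaching an equilibrium.} Choose $T_1\in(0,T)$ so small that $u=S(T_1)y_0$ satisfies $\|hu-y^d\|<\epsilon/3$, and use the zero control on $(0,T_1)$. The function $u$ is continuous in $\Omega$ by the smoothing property of the heat equation. Take $\phi=ku$ and $g$ from Lemma \ref{lem} with $\delta=\epsilon/3$, and fix $M\ge0$ with $g\le M$. By Corollary \ref{cor1}, there are $T_2\in(T_1,T)$ and a static control on $(T_1,T_2)$ such that
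\[
\|y(T_2)-\phi\|<e^{-MT}\epsilon/6.
\]

\noindent{\bf Step 3.} {\it Staying close to it.} On $(T_2,T)$ use the bounded control $g_n=\max(g,-n)$. The operator $A+g_n$ is self-adjoint and bounded above by $M$, so its semigroup satisfies $\|S_n(t)\|\le e^{Mt}$ for every $n$. As $\phi\in{\cal D}(A)$ and $(A+g_n)\phi=(g_n-g)\phi$, we have
\[
y(T)-\phi=S_n(T-T_2)\big(y(T_2)-\phi\big)+\int_0^{T-T_2}S_n(t)\,(g_n-g)\phi\,dt.
\]
Hence $\|y(T)-\phi\|\le\epsilon/6+Te^{MT}\|(g_n-g)\phi\|$. Now $(g_n-g)\phi\to0$ pointwise and $|(g_n-g)\phi|\le|g\phi|=|\Delta\phi|$. By dominated convergence, $\|y(T)-\phi\|<\epsilon/3$ for large $n$. Together with $\|\phi-y^d\|<2\epsilon/3$, this gives \eqref{goal}.\qed

\end{document}
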